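# Concentration and Estimation of the Missing Mass of Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the probability that a new sentence contains a word absent from $m$ independent training sentences. The words within a sentence may be arbitrarily dependent, so negative association is unavailable. For sentences of at most $k$ words, this missing mass has sub-Gaussian fluctuations at scale $\sqrt{k/m}$, whatever the distribution and vocabulary. A Good-Turing estimator follows it much more closely, with sub-Gaussian error at scale $\sqrt{\ln(ek)/m}$. Both scales are optimal, the second among all estimators. Thus the missing mass of the sample in hand can be estimated from a number of sentences logarithmic in $k$, while estimating its expectation takes a number linear in $k$.

## 1. Introduction

The missing mass of a sample of words is the probability that the next word is new. Good (1953) estimates it by the fraction of the sample made up of words seen once. For $m$ independent words, McAllester and Schapire (2000) gave distribution-free exponential bounds for this problem. McAllester and Ortiz (2003) then bounded each tail of the centered missing mass by $e^{-m\varepsilon^2}$. Refinements are due to Berend and Kontorovich (2013) and Ben-Hamou et al. (2017).

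Words, however, arrive in sentences, and one unknown word can spoil a whole sentence. We ask what becomes of these guarantees when the sentence is the unit of both sampling and failure. Let $M$ be the probability that a new sentence contains an unseen word. Let $G$ be the fraction of training sentences that contain a word found in no other training sentence. For sentences of at most $k$ words we prove

$$P(|M-\mathrm E M|\ge\varepsilon)\le 2e^{-cm\varepsilon^2/k},\qquad P(|G-M|\ge\varepsilon)\le 5e^{-cm\varepsilon^2/\ln(ek)},$$

and we show that neither dependence on $k$ can be improved. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between lines.

The quantity $M$ has several readings. If the words are $n$-grams, it is the probability that an unsmoothed $n$-gram model declares the next sentence impossible. If they are states, it is the probability that an episode leaves the states visited in training. If they are the active attributes of negative examples, it is the error of the elimination algorithm for monotone disjunctions (Valiant, 1984).

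McAllester and Ortiz close by calling for methods that handle extreme heterogeneity together with dependence beyond negative association. The sentence missing mass has both features, and we have not found its concentration studied before. Ayed et al. (2019) treat the expected number of new features when features occur independently. Eriksson (2026) allows arbitrary sets of bounded size and proves concentration for counts of observed species. Those quantities are sums over words, which $M$ is not. Maurer (2022) studies a different failure of negative association, for the missing mass in a metric space.

On the estimation side, the leave-one-out argument of Rogers and Wagner (1978) can be used to bound the mean squared error of $G$ by $O(\ln(ek)/m)$, but it gives no exponential tail. Chatterjee et al. (2025) and Feldman et al. (2026) develop general frameworks for estimating the probability of a data-dependent set. Compression bounds (Campi and Garatti, 2023) do have exponential tails. They involve the size of a subsample that reproduces the vocabulary, which can exceed $mG$ by order $m$ even for $k=1$.

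Section 2 recalls a known inequality, and Section 3 explains why standard arguments fall short. Section 4 proves concentration for a class of losses that includes $M$. Sections 5 and 6 prove the Good-Turing bound, and Section 7 gives the lower bounds.

## 2. Averages of Overlapping Functions

Write $\|X\|_p=(\mathrm E|X|^p)^{1/p}$. We use two standard facts. If $\mathrm E e^{\beta X}\le e^{v\beta^2/2}$ for all real $\beta$, then $\|X\|_p\le C\sqrt{pv}$. If $\|X\|_p\le\sqrt{pv}$ for all integers $p\ge1$, then $P(|X|\ge\varepsilon)\le2e^{-c\varepsilon^2/v}$.

Let $\mu$ be a distribution on a countable set with subsets $N_1,\dots,N_n$, and let $\sigma_1,\dots,\sigma_n$ be independent variables. Call a family of functions $F_x(\sigma)$ *local* if $F_x$ depends only on those $\sigma_i$ with $x\in N_i$. Finner (1992) proved that for a nonnegative local family, and weights $a_x\ge0$ with $\sum_{x\in N_i}a_x\le1$ for every $i$,

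$$\mathrm E\prod_xF_x^{a_x}\le\prod_x(\mathrm EF_x)^{a_x}.\tag{1}$$

The next lemma is a weighted form of the read-$k$ bound of Gavinsky et al. (2015).

**Lemma 1** *Let $h_x\in[-1,1]$ be a local family with $\mathrm Eh_x=0$. If $\mu(A\cap N_i)\le g$ for every $i$, then*

$$\Big\|\sum_{x\in A}\mu(x)h_x\Big\|_p\le C\sqrt{p\,g\,\mu(A)}.$$

**Proof** We may assume $g>0$. Apply (1) on $A$ with $F_x=e^{\beta gh_x}$ and $a_x=\mu(x)/g$. Hoeffding's lemma gives $\mathrm EF_x\le e^{\beta^2g^2/2}$, so the exponential moment of the sum is at most $e^{\beta^2g\mu(A)/2}$. ■

## 3. The Sentence Missing Mass: Limits of Standard Arguments

A *sentence* is an element $x$ of a countable set, equipped with a finite and possibly empty set of words. We write $w\in x$ for its words and $|x|$ for their number. A sentence may carry other data, such as word order or a label. Let $S=(z_1,\dots,z_m)$ be drawn IID from a distribution $\mu$ on sentences. Except in Sections 5 and 6, every sentence has $|x|\le k$.

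A sentence is *novel* for a collection $K$ if one of its words occurs nowhere in $K$. Define

$$M(K)=\mu\{x: x\text{ is novel for }K\},\qquad M=M(S),\qquad G=\frac1m\sum_{i=1}^m f_i,$$

where $f_i$ indicates that $z_i$ is novel for the other $m-1$ sample sentences. For a set $T$ of words, let $R(T)$ be the set of sentences containing at least one of them.

Negative association fails as soon as two words always occur together. Bounded differences are too coarse, since one training sentence can change $M$ by a constant. More significantly, even the Efron-Stein inequality (Efron and Stein, 1981) cannot give the correct variance.

To see this, fix a large $k$, put $j=\lfloor\sqrt k\rfloor$, and form $\lfloor m/(4k)\rfloor$ disjoint $j\times k$ arrays of words. Each row is a sentence of probability $(\ln j)/m$, and each column is a sentence of probability $1/m$. The empty sentence takes the remaining mass, which is at least $1/2$.

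As $m\to\infty$, the sentence counts in an array become independent Poisson variables. With probability bounded below, exactly one of its rows and at least $k/4$ of its columns are absent. Replacing an empty sample sentence by that row then lowers $M$ by at least $k/(4m)$. The Efron-Stein sum is therefore at least

$$c\,m\cdot\frac mk\cdot\frac{\ln k}{m}\cdot\Big(\frac km\Big)^2=\frac{c\,k\ln k}{m}.$$

The true variance is $O(k/m)$, as we now show.

## 4. A Concentration Inequality

The argument applies to any bounded loss that depends on the sample only through its rare words.

**Definition 2** *A loss $\ell(x,S)\in[0,1]$ has cutoff $r$ if it depends on $S$ only through the following data for each $w\in x$: whether fewer than $r$ sentences of $S$ contain $w$, and, if so, the list of those sentences.*

The indicator of novelty has cutoff 1. No monotonicity is required.

**Theorem 3** *Let $\ell$ have cutoff $r\ge1$, and let $L(S)=\sum_x\mu(x)\ell(x,S)$. For every $\varepsilon>0$,*

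$$P(|L-\mathrm EL|\ge\varepsilon)\le2\exp\Big(-\frac{cm\varepsilon^2}{kr}\Big).$$

*In particular, this holds for $M$ with $r=1$.*

Put $\kappa=kr$. It suffices to prove

$$\|L-\mathrm EL\|_p\le C\sqrt{p\kappa/m}\tag{2}$$

for integers $p\ge1$. We may assume $m\ge2$ and $p\le m/\kappa$, since otherwise (2) follows from $L\in[0,1]$.

We use a ghost sample, as in Vapnik and Chervonenkis (1971), but exchange only half of the sample at a time. The half that stays fixed will make most frequent words irrelevant. Let $S'$ be an independent copy of $S$. Jensen's inequality gives $\|L-\mathrm EL\|_p\le\|L(S)-L(S')\|_p$. Pass from $S$ to $S'$ by replacing first one half and then the other. By the triangle inequality, it is enough to bound

$$D=L(B,z)-L(B,z').$$

Here $B$ consists of at least $m/3$ sentences, $z$ and $z'$ fill the remaining positions, and all sentences are independent draws from $\mu$.

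Call a word *rare* if fewer than $r$ sentences of $B$ contain it. Let $N_i$ be the set of sentences that share a rare word with $z_i$ or $z_i'$. For integers $1\le t\le m$, put

$$u_t=\max_{|I|\le t}\mu\Big(\bigcup_{i\in I}N_i\Big),\qquad a(t)=3\kappa+\ln\frac{em}{t}.$$

**Lemma 4** *There is a random variable $\Delta\ge0$, determined by the $u_t$, such that $\|\Delta\|_p\le p$ and*

$$u_t\le\frac{6\,(t\,a(t)+\Delta)}{m}\qquad\text{for all }1\le t\le m.$$

**Proof** Condition on $z$ and $z'$. There are at most $(em/t)^t$ choices of $I$. For each, there are at most $4^{kt}$ subsets $T$ of the words in the corresponding pairs. The union of the $N_i$ equals $R(T)$ for one such $T$ consisting of rare words, so it contains at most $2kt(r-1)$ sentences of $B$.

If a fixed set has mass at least $u$, the number $Z$ of sentences of $B$ in it satisfies

$$P(Z\le h)\le2^h\,\mathrm E2^{-Z}\le2^he^{-mu/6}.$$

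A union bound gives $P(u_t\ge u)\le(em/t)^t4^{\kappa t}e^{-mu/6}$. Take $\Delta=\max_t(mu_t/6-t\,a(t))_+$. For $s\ge0$,

$$P(\Delta>s)\le e^{-s}\sum_{t\ge1}(4/e^3)^{\kappa t}\le e^{-s}.$$

Hence $\|\Delta\|_p\le(p!)^{1/p}\le p$. ■

Now exchange $z_i$ and $z_i'$ according to independent fair signs $\sigma_i$. This preserves the law of $D$ and leaves each $N_i$ unchanged. Conditional on $B,z,z'$, the exchanged difference is $\sum_x\mu(x)h_x(\sigma)$ with $h_x\in[-1,1]$. Each $h_x$ is odd in $\sigma$, so it has mean zero. The family is also local, because a word that is not rare occurs in at least $r$ sentences whatever the signs are.

To apply Lemma 1 we divide the sentences greedily into pieces. At each step, choose the $N_i$ with the most mass not yet removed, and remove that part of it. Let the pieces have masses $g_1\ge g_2\ge\cdots$, padded with zeros. After $t$ steps, each $N_i$ has remaining mass at most $g_t$, and

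$$g_t\le u_t/t.\tag{3}$$

Let $t_*$ be the largest of $p,2p,4p,\dots$ that is at most $m/\kappa$. We split the sum over $x$ as follows, taking $p$-norms over the signs only.

- The first $p$ pieces contribute at most their total mass, which is at most $u_p$.
- For $t=p,2p,\dots,t_*/2$, pieces $t+1,\dots,2t$ have total mass at most $tg_t$. By Lemma 1 they contribute at most $C\sqrt{pt}\,g_t$.
- All remaining sentences have total mass at most 1. By Lemma 1 they contribute at most $C\sqrt{p\,g_{t_*}}$.

By (3) and Lemma 4, the conditional norm is at most

$$\frac Cm\sum_{t=p,2p,\dots,t_*}\Big(\sqrt{pt}\,a(t)+\Delta\sqrt{p/t}\Big)+C\sqrt{\frac{p\,a(t_*)+\Delta}{m}}.\tag{4}$$

Since $t_*>m/(2\kappa)$, we have $a(2^{-i}t_*)\le5\kappa+i$. Thus $\sum_t\sqrt t\,a(t)\le C\kappa\sqrt{t_*}\le C\sqrt{m\kappa}$, and (4) is at most

$$C\Big(\sqrt{p\kappa/m}+\Delta/m+\sqrt{\Delta/m}\Big).$$

Take the $p$-norm over $B,z,z'$ and use $\|\Delta\|_p\le p\le m$. This gives (2) and proves Theorem 3. ■

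## 5. Searching a Hidden Sample

Lemma 4 paid for all subsets of the words in a sentence. For the Good-Turing bound we will need only about one word per sentence, which reduces the cost from $k$ to $\ln k$. The words are chosen by an adaptive search.

In this section and the next, sentences may have any finite length. Call $x$ *short* if $|x|\le k$. Fix an integer $j\ge1$, put

$$\lambda=\ln(ek),\qquad\rho=8j\lambda/m,$$

and assume $\rho\le1/2$. The first $m-j$ sample sentences form the *base*, and the last $j$ are *hidden*.

**Lemma 5** *Let $y_1,\dots,y_j$ be sentences independent of the base. With probability at least $1-(2e)^{-j}$, every set $T$ of at most $2j$ words that come from short $y_t$ and are absent from the base satisfies $\mu(R(T))\le\rho$.*

**Proof** Given the $y_t$, the number of candidate sets is at most

$$\sum_{i\le2j}\binom{jk}{i}\le k^{2j}(1+1/k)^{jk}\le e^{2j\lambda}.$$

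The base has at least $m/2$ sentences, so it avoids a fixed set of mass above $\rho$ with probability at most $e^{-\rho m/2}=e^{-4j\lambda}$. Finally, $e^{-2j\lambda}\le(2e)^{-j}$. ■

A *search* knows the base and $\mu$, and may use independent randomness. It reveals all hidden sentences in a bounded number of moves. Each move is chosen from the information revealed so far and is of one of two kinds.

- **Query a word.** Every unrevealed sentence containing the word is revealed. These sentences are said to be *found*.
- **Open a sentence against a set $A$.** After $A$ is chosen, the first unrevealed sentence $z$ is revealed. It scores $(1+\mathbf 1[z\in A])/(1+\mu(A))$.

The search is *within budget* if the set $T$ of all queried words has $\mu(R(T))\le\rho$.

**Lemma 6** *Let $b\ge2$, let $F$ be the number of sentences found, and let $W$ be $b^F$ times the product of the scores. Then*

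$$\mathrm E\big[W\,\mathbf 1[\text{within budget}]\big]\le e^{bj\rho}.$$

**Proof** Halt the search just before any query that would exceed the budget. At a given stage, let $R$ be the set of sentences containing a queried word, and let $u=\mu(R)\le\rho$. Conditional on the history, the unrevealed sentences are IID with law $\mu(\cdot\mid R^c)$.

Give each found sentence the value $b$, each opened sentence its score, and each unrevealed sentence the value

$$\pi(u)=\frac{(1-\rho)(1+\rho)+(\rho-u)b}{1-u}.$$

This is a weighted average of $1+\rho$ and $b$, so $\pi(u)\ge1+\rho$. We claim that the product of the $j$ values is a supermartingale.

A query that increases $u$ by $v$ acts independently on the unrevealed sentences. The expected new value of each is

$$\frac{v}{1-u}\,b+\frac{1-u-v}{1-u}\,\pi(u+v)=\pi(u).$$

For an opening, $\mu(A\mid R^c)\le\mu(A)+u$, so the expected score is at most $1+\rho\le\pi(u)$. This proves the claim.

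The product is nonnegative, starts at $\pi(0)^j\le(1+b\rho)^j$, and ends at $W$ if the search was not halted. ■

## 6. Good-Turing Error

We prove a slightly stronger statement than the one announced. Until the end of the proof of Theorem 7, only short sentences count as novel, although long training sentences still supply words. The quantities $M(K)$, $f_i$ and $G$ are defined accordingly. Nothing changes when all sentences are short.

**Theorem 7** *For every distribution and every $0<\varepsilon\le1$,*

$$P(|G-M|\ge\varepsilon)\le5\exp\Big(-\frac{m\varepsilon^2}{1728\ln(ek)}\Big).$$

We will obtain this tail from products of $j$ terms, in the spirit of Schmidt et al. (1995). The difficulty is that the products must be normalized by the random quantity $M$, which the hidden sentences can change by a constant.

**Lemma 8** *With products taken over the hidden sentences, let*

$$Y_-=\prod_i\frac{2-f_i}{2-M},\qquad Y_+=\prod_i\frac{1+f_i}{1+M}.$$

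*Both have expectation at most $2e^{6j\rho}$.*

**Proof** During a search, let $K$ denote the base together with the sentences revealed so far. Since $K$ is part of $S$, we always have $M(K)\ge M$.

*The bound for $Y_-$.* Repeat the following while a sentence remains unrevealed. Let $A$ be the set of sentences that are not novel for $K$, and open a sentence $z_i$ against $A$. If $z_i\notin A$, query one of its words that was absent from $K$ before the opening.

Note that $1+\mu(A)=2-M(K)\le2-M$. We compare each factor of $Y_-$ with the corresponding score.

- If $z_i\in A$, its factor is at most its score.
- If $z_i\notin A$ and the query finds nothing, the queried word occurs only in $z_i$. Then $f_i=1$, and again the factor is at most the score.
- If the query finds something, the factor of $z_i$ is at most twice its score. This happens at most $F$ times.
- Each of the $F$ found sentences has a factor of at most 2.

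Hence $Y_-\le W$ with $b=4$. The search queries at most $j$ words, all taken from short hidden sentences and absent from the base. Since $Y_-\le2^j$, Lemmas 5 and 6 give $\mathrm EY_-\le e^{4j\rho}+1$.

*The bound for $Y_+$.* Here the inequality $M(K)\ge M$ points the wrong way. We therefore first locate the hidden sentences that matter for $M$.

Draw independent test sentences $x_1,\dots,x_j$ from $\mu$ and process them in order. While $x_t$ is novel for $K$, query one of its words absent from $K$. Move on as soon as a query finds nothing or $x_t$ is no longer novel. At most $j$ queries find nothing, and at most $j$ find something.

Let $K_t$ be the known collection after $x_t$ has been processed, with $K_0$ the base. Finish by opening every remaining sentence against the set $A$ of sentences novel for $K_j$. Define

$$Y=e^F\prod_i\frac{1+f_i}{1+M(K_j)}.$$

An opened sentence satisfies $f_i\le\mathbf 1[z_i\in A]$, and a found sentence has a factor of at most 2. Thus $Y\le W$ with $b=2e$. Also $Y\le(2e)^j$. Lemma 5, applied to the test sentences, and Lemma 6 give

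$$\mathrm EY\le e^{2ej\rho}+1\le2e^{6j\rho}.\tag{5}$$

It remains to compare $Y$ with $Y_+$. Given $S$ and the earlier test sentences, $x_t$ is novel for $K_{t-1}$ but not for $S$ with probability $M(K_{t-1})-M$. In that event its first query finds a sentence. Therefore

$$\mathrm E[F\mid S]\ge\sum_{t=1}^j\mathrm E[M(K_{t-1})-M\mid S]\ge j\,\mathrm E[M(K_j)-M\mid S].\tag{6}$$

Since $\ln(1+M(K_j))-\ln(1+M)\le M(K_j)-M$, we have

$$Y\ge Y_+\exp\big(F-j(M(K_j)-M)\big).$$

Jensen's inequality and (6) give $\mathrm E[Y\mid S]\ge Y_+$, and (5) completes the proof. ■

To prove Theorem 7, take $j=\lfloor\varepsilon m/(288\lambda)\rfloor$. If $j=0$, the claimed bound exceeds 1. Otherwise $\rho\le\varepsilon/36$, so Lemma 8 applies.

Given the unordered sample, the hidden sentences are drawn from it without replacement. Whatever the earlier draws, each has $f_i=1$ with probability at least $G-j/m$, and $f_i=0$ with probability at least $1-G-j/m$. The conditional expectations of $Y_+$ and $Y_-$ are therefore at least

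$$\Big(\frac{1+G-j/m}{1+M}\Big)^j\qquad\text{and}\qquad\Big(\frac{2-G-j/m}{2-M}\Big)^j.$$

Since $j/m\le\varepsilon/5$, the event $|G-M|\ge\varepsilon$ forces one of these to be at least $(1+2\varepsilon/5)^j\ge e^{j\varepsilon/3}$. By Markov's inequality,

$$P(|G-M|\ge\varepsilon)\le4e^{6j\rho-j\varepsilon/3}\le4e^{-j\varepsilon/6}\le4e^{1/6}e^{-m\varepsilon^2/(1728\lambda)}.$$

As $4e^{1/6}<5$, Theorem 7 follows. ■

We now return to the original definition of novelty. For estimation, a bound on the mean length is enough.

**Corollary 9** *If $\mathrm E|x|\le\bar k$ with $\bar k\ge1$, then for $0<\varepsilon\le1$,*

$$P(|G-M|\ge\varepsilon)\le6\exp\Big(-\frac{cm\varepsilon^2}{\ln(e\bar k/\varepsilon)}\Big).$$

**Proof** Take $k=\lfloor8\bar k/\varepsilon\rfloor$. Long sentences have mass at most $\varepsilon/8$. By Hoeffding's inequality, they form at most a fraction $\varepsilon/2$ of the sample, except with probability $e^{-9m\varepsilon^2/32}$. Outside that event, excluding them from novelty changes $G-M$ by at most $\varepsilon/2$. Apply Theorem 7 with $\varepsilon/2$. ■

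## 7. Lower Bounds

We first show that Theorem 3 has the right dependence on both $k$ and $r$.

**Theorem 10** *Suppose $kr\le m/2$, and let $\ell(x,S)$ indicate that some word of $x$ occurs in fewer than $r$ sentences of $S$. Some distribution has $\mathrm{Var}(L)\ge ckr/m$. Moreover, for $12\le k\le m/2$, every estimator of $\mathrm EM$ has worst-case mean squared error at least $ck/m$.*

**Proof** Take $g=\lfloor m/(2kr)\rfloor$ disjoint groups of $k$ words, and put $a=r/(2m)$. Each word alone is a sentence of probability $a$. Each whole group is a further sentence, called a *hub*, also of probability $a$. The empty sentence takes the remaining mass, which is at least $1/2$. The total hub mass $ga$ lies in $[1/(8k),1/(4k)]$.

Let $\phi(z)=\mathrm E[L\mid z_1=z]$. Projecting $L$ onto sums of functions of single coordinates gives $\mathrm{Var}(L)\ge m\,\mathrm{Var}(\phi)$. Replacing an empty sentence by a hub increases no loss. It removes the loss of each one-word sentence in that group whose word occurs in exactly $r-1$ other sample sentences. Hence

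$$\phi(\text{empty})-\phi(\text{hub})\ge ka\,P\big(\mathrm{Bin}(m-1,r/m)=r-1\big)\ge cka/\sqrt r.$$

The last step holds because $r-1$ is a mode of this binomial, whose variance is at most $r$. It follows that

$$\mathrm{Var}(L)\ge m\cdot\frac12\cdot\frac1{8k}\cdot\frac{ck^2a^2}{r}\ge\frac{ckr}{m}.$$

For the second claim, take $r=1$ and $\delta=\sqrt{k/m}$. Lower the probability $h$ of each hub from $a$ to $(1-\delta)a$, moving the difference to the empty sentence. The one-word sentences contribute $gka(1-a-h)^m$ to $\mathrm EM$, and the derivative of this in $h$ is at most $-gk/(2e)$. The hubs contribute $gh$ times a probability that is non-increasing in $h$, so their derivative is at most $g$.

For $k\ge12$, the expectation therefore changes by at least $gka\delta/10\ge\delta/80$. The $\chi^2$ divergence of the new sentence distribution from the old is at most $ga\delta^2+2(ga\delta)^2\le1/(2m)$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. Le Cam's two-point bound gives mean squared error at least $c\delta^2$. ■

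These distributions have mean sentence length at most 1. So Theorem 3 has no analogue of Corollary 9.

Finally, no estimator avoids the logarithm in Theorem 7.

**Theorem 11** *For all $k,m\ge1$ and every estimator $\hat M(S)$, some distribution on sentences of at most $k$ words has*

$$\mathrm E(\hat M-M)^2\ge c\min\{1,\ln(ek)/m\}.$$

**Proof** We choose the distribution at random. There are $g$ topics, each with $k$ words of its own. Each word is made *active* independently with probability $\alpha$, once and for all. A sentence picks a uniform topic and includes each active word of that topic independently with probability $p$. If topic $t$ has $Z_t$ unseen active words, then

$$M=\frac1g\sum_{t=1}^g\big(1-(1-p)^{Z_t}\big).$$

Reveal the topic of each training sentence to the estimator. Its average squared error is at least the expected posterior variance of $M$.

Suppose a topic has $N$ training sentences and $U$ unseen words. Under the posterior, those words are active independently with probability

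$$q=\frac{\alpha(1-p)^N}{1-\alpha+\alpha(1-p)^N},$$

and different topics are independent. The posterior variance of the topic's summand is

$$\big((1-qp)^2+q(1-q)p^2\big)^U-(1-qp)^{2U}\ge Uq(1-q)p^2(1-qp)^{2U}.\tag{7}$$

Let $\gamma=\min\{(\ln k)/4,\,m/2\}$, and first suppose $\gamma\ge2$. Set

$$g=\max\{1,\lfloor m/\gamma^2\rfloor\},\qquad n=\frac mg,\qquad p=\frac\gamma n,\qquad\alpha=\frac1{kp(1-p)^n}.$$

Then $n\le2\gamma^2$ and $p\le1/2$. Consequently $q\le\alpha\le2\gamma e^{2\gamma}/k\le1/2$.

If $g=1$, then $N=n$. Otherwise $p\sqrt n\le1$, and Chebyshev's inequality gives $|N-n|\le2\sqrt n$ with probability at least $3/4$. In either case, $(1-p)^{N-n}\in[e^{-4},e^4]$ with probability at least $3/4$. Independently, with probability at least $1/2$, at least $k/2$ words of the topic are inactive, so that $U\ge k/2$.

When both events hold, $e^{-4}/2\le Uqp\le2e^4$, and (7) is at least $cp$. The expected posterior variance of $M$ is therefore at least $cp/g=c\gamma/m$, as required.

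If $\gamma<2$, a bound of $c/m$ suffices. Use $g=2m$ topics with one word each, $\alpha=1/2$ and $p=1$. A topic is unvisited with probability at least $1/2$, and its summand then has posterior variance $1/4$. This gives $1/(16m)$. ■

## 8. Conclusions and Future Work

Distribution-free guarantees for the missing mass survive arbitrary dependence within sentences, but concentration and estimation separate. For $12\le k\le m/2$, the minimax mean squared error is of order $k/m$ for the expected missing mass and of order $(\ln k)/m$ for the realized one. The same estimator $G$ attains both. A proof that compares $G$ and $M$ with their expectations separately, as is usual for single words, must lose a factor of order $k/\ln k$ in the exponent.

Theorem 3 covers bounded losses that treat all sufficiently frequent words alike. It does not cover the cross-entropy of a smoothed $n$-gram model, the example suggested by McAllester and Ortiz, because that loss responds to counts of every size. A version in which the influence of a word decays with its count would be a natural next step. We also do not know whether the $\varepsilon$ inside the logarithm of Corollary 9 is needed.
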